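# User Selection for Coded Caching in Arbitrary Topologies: One Feedback Bit Nearly Suffices for All but a Bounded Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider coded caching for $K$ users with independent Rayleigh fading of known statistics, where the server selects a group of users and a common rate in each slot. Combes, Ghorbel, Kobayashi and Yang proposed to base this selection on one feedback bit per user, and analyzed it for a fixed cache size and bounded average SNRs. We determine how far one bit can go without these restrictions.

Take any $K$, cache size and topology, and any rate vector achieved by user selection with full channel knowledge. We prove that one-bit feedback with time-shared, user-dependent thresholds gives all but $(1/\epsilon)^{O(1/\epsilon)}$ users at least a fraction $1-\epsilon$ of their rates. Conversely, for every fixed cache size and every fixed number of feedback bits, we construct topologies in which $(1/\epsilon)^{\Omega(1/\epsilon)}$ users must fall below this fraction.

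For a fixed cache size, the worst-case loss of proportional fair utility per user is $\Theta(\log\log K/\log K)$, with one bit as with any fixed number of bits. For every other $\alpha$-fair criterion, the worst-case relative loss does not vanish.

## I. Introduction

Coded caching [2], [3] lets one multicast signal serve many distinct requests. Over a fading channel, that signal must be decodable by its weakest receiver, so the server gains by addressing only the users whose channels are currently good. Making this choice exactly requires every user to report its SNR in every slot.

For statistically identical users and the sum rate, threshold selection with one feedback bit was studied in [4], [5]. Combes, Ghorbel, Kobayashi and Yang [1] treated unequal users and $\alpha$-fair utilities. Their Theorem 3 states that a common threshold is asymptotically as good as selection with full channel state information (CSI). The argument keeps the cache size fixed and the average SNRs bounded away from zero and infinity, so that the selected groups are large and a law of large numbers applies. Without these assumptions, the selected group may be small and determined by rare events. We do not use that theorem.

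Other works enlarge the class of delivery schemes through codeword queues [6] or more elaborate channel coding [7], [8]. Without caches, one bit is known to preserve the growth of the sum rate for identical users [9], [10]. Unequal thresholds were optimized for single-user scheduling in [11] and for the analogous auction problem in [12]. We know of no earlier near-optimality guarantee for one-bit selection that is uniform over topologies and cache sizes.

We keep the benchmark of [1], namely slot-by-slot user selection with full CSI, and make no claim about information-theoretic capacity. There are three contributions.

1. **A uniform guarantee (Theorem 1).** With one bit per user, the number of users who lose more than a fraction $\epsilon$ of a target rate vector can be kept below $(1/\epsilon)^{C/\epsilon}$. The constant $C$ is absolute. In particular, it does not depend on the number of users, the topology, the cache size or the target.

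2. **A matching lower bound (Theorem 2).** For every fixed cache size, this number is optimal up to the constant in the exponent. The lower bound allows any fixed number of bits, arbitrary quantizers and outages. Its topologies have very widely spread SNRs.

3. **The worst-case utility loss (Theorem 3).** Proportional fairness is the only $\alpha$-fair criterion for which bounded feedback is asymptotically optimal uniformly over topologies. Its worst-case loss has order $\log\log K/\log K$.

The guarantee replaces the law of large numbers by the Kahn–Kalai–Linial influence inequality [13], in a form due to Keller [14]. Combining such inequalities with a derivative formula to obtain sharp thresholds and bounded exceptional sets is a method of Friedgut and Kalai [15] and Dinur and Friedgut [16].

Sections II and III give the model and the objectives, and Section IV defines the thresholds. Section V states the results and proves the guarantee. Section VI proves the lower bound, and Section VII gives two further examples.

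We write $[k]=\{1,\dots,k\}$ and $w(J)=\sum_{i\in J}w_i$. The vector $x_{-S}$ is $x$ with the coordinates in $S$ set to zero. Logarithms are natural.

## II. System Model

We use the model of [1]. There are $K$ users with distinct requests, and each caches a fraction $m\in(0,1)$ of the library by decentralized placement. Delivering one unit of content to each user of a group $J$ takes $T(J)=T(m,|J|)$ units of multicast data, where
$$
T(m,k)=T_\infty\big(1-(1-m)^k\big),\qquad T_\infty=\frac{1-m}{m}.
$$

The SNR of user $i$ is $\gamma_iX_i$. The variables $X_i$ are exponential with mean one, and independent across users and slots. The *topology* $\gamma\in(0,\infty)^K$ is arbitrary and known. User $i$ can decode any rate up to
$$
R_i=\rho_i(X_i),\qquad \rho_i(x)=\log(1+\gamma_ix).
$$
For a vector $x$, we write $\rho(x)=(\rho_i(x_i))_i$. We write $\mathbf 1$ for the all-ones vector.

Apart from independence, our achievability results use only two facts.

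**Property 1.** $0<T(J')\le T(J)$ whenever $\emptyset\ne J'\subseteq J$.

**Property 2.** Each $\rho_i$ is an increasing concave bijection of $[0,\infty)$. In particular, $\rho_i(\beta x)\ge\beta\rho_i(x)$ for $\beta\in[0,1]$.

They therefore apply to any caching scheme with a monotone delivery time. They also apply to unicast scheduling, where $T(J)=|J|$, and to opportunistic multicast, where $T(J)=1$.

## III. Problem Formulation

### A. Policies

In each slot, all parties share a random variable $\omega$ that is independent of the current channel. It may encode time-sharing and the past. User $i$ sends a function $Y_i$ of $(X_i,\omega)$. The server then chooses a group $J$ and a rate $r$ as functions of $(Y_1,\dots,Y_K,\omega)$, or stays idle. The long-term rate of user $i$ is
$$
U_i=\mathbb E\left[\frac{r}{T(J)}\,1\{i\in J,\ R_i\ge r\}\right].
$$

We compare three classes of policies.

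- A *full-CSI policy* has $Y_i=X_i$. Nothing is then lost by taking $r=\min_{i\in J}R_i$, which gives the policies of [1] together with time-sharing.
- A *$b$-bit policy* has $Y_i\in[2^b]$, with no other restriction.
- A *threshold policy* has $Y_i=1\{R_i\ge\tau_i\}$, where the thresholds $\tau_i$ are determined by $\omega$. It selects only users who report $1$, and uses $r\le\min_{i\in J}\tau_i$. It never causes an outage.

Let $\mathcal U$, $\mathcal U_b$ and $\mathcal U_{\rm th}$ be the closures of the corresponding sets of rate vectors. These sets are compact and convex, and $\mathcal U_{\rm th}\subseteq\mathcal U_b\subseteq\mathcal U$ for $b\ge1$.

### B. Objectives

For $\alpha\in[0,\infty)$, the $\alpha$-fair utility [17] is $\frac1K\sum_ig_\alpha(U_i)$. Here $g_1=\log$, and $g_\alpha(x)=(x^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\neq1$. To compare topologies of different scales, we express utility as an equivalent rate,
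$$
\langle U\rangle_\alpha=g_\alpha^{-1}\Big(\frac1K\sum_ig_\alpha(U_i)\Big).
$$
The worst-case loss of threshold policies is
$$
\Delta^{\rm th}_\alpha(K,m)=\sup_{\gamma}\ \log\frac{\max_{U\in\mathcal U}\langle U\rangle_\alpha}{\max_{U\in\mathcal U_{\rm th}}\langle U\rangle_\alpha}.
$$
We define $\Delta^b_\alpha(K,m)$ in the same way from $\mathcal U_b$. For $\alpha=1$, these are the worst-case additive gaps in utility.

## IV. Threshold Scheduling

### A. Selection for given weights

For weights $w\in[0,\infty)^K$, define
$$
f(r_1,\dots,r_K)=\max_{\emptyset\ne J\subseteq[K]}\ \frac{w(J)}{T(J)}\min_{i\in J}r_i .
$$
This function is nondecreasing and positively homogeneous. Applying Property 1 to the selected users outside $S$ who decode, we get
$$
\sum_{i\notin S}w_iU_i\le\mathbb Ef(R_{-S})\qquad\text{for all }U\in\mathcal U,\ S\subseteq[K].\tag{1}
$$

Threshold feedback certifies the rates $\hat R_i=\tau_i1\{R_i\ge\tau_i\}$. By choosing a maximizing group in $f(\hat R)$, the server earns the weighted sum rate $\mathbb Ef(\hat R)$.

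### B. Threshold rules

Fix $\delta\in(0,1/50]$, and let $M=\lceil3\delta^{-1}\log(1/\delta)\rceil\le\delta^{-2}$. Split a geometric grid of rates into $M$ *combs*,
$$
\mathcal G_j=\{e^{\delta k}:k\in\mathbb Z,\ k\equiv j \bmod M\},\qquad j\in[M].
$$
Consecutive points of a comb have ratio at least $\delta^{-3}$.

The *levels* of user $i$ in comb $j$ are the points $r_0<r_1<\cdots$ of $\mathcal G_j$ that are at least $\delta\rho_i(1)$. Put $x_\ell=\rho_i^{-1}(r_\ell)$, leaving the dependence on $i$ and $j$ implicit. We use $M+1$ rules, each of which draws the thresholds independently across users.

- **Rule 0.** The threshold $\tau_i$ is an independent copy of $R_i$.
- **Rule $j\in[M]$.** The threshold is $\tau_i=\rho_i(e^{-2\delta}x_\ell)$ with probability $(1-\delta)\delta^\ell$, for $\ell=0,1,\dots$

Given $\delta$ and the index of the rule, a user needs only its own statistics.

Let $\mathcal V\subseteq\mathcal U_{\rm th}$ be the closed convex region of the threshold policies that time-share among these rules, and let $\Theta(w)=\max_{U\in\mathcal V}w\cdot U$.

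**Lemma 1.** Let $Z_1,\dots,Z_K\ge0$ be independent, and let $\beta,p\in(0,1]$. Suppose that one of the rules satisfies $\mathbb P(\hat R_i\ge\beta r)\ge p\,\mathbb P(Z_i\ge r)$ for all $i$ and all $r>0$. Then $\Theta(w)\ge\beta p\,\mathbb Ef(Z)$.

**Proof.** Let $B_i$ be independent Bernoulli variables of mean $p$, independent of $Z$. By hypothesis and independence, $\hat R$ stochastically dominates $(\beta B_iZ_i)_i$. Given $Z$, let $J$ attain $f(Z)$ and put $J'=\{i\in J:B_i=1\}$. Property 1 gives
$$
f\big((B_iZ_i)_i\big)\ge\frac{w(J')}{T(J)}\min_{i\in J}Z_i .
$$
The right side has conditional mean $pf(Z)$. ∎

Rule 0 is the single-sample pricing idea of [18]. It already gives a constant fraction of every rate.

**Proposition 1.** For every $U\in\mathcal U$, some $U'\in\mathcal V$ satisfies $U'_i\ge U_i/4$ for all $i$. Moreover, $f(\rho(\mathbf 1))\le4e\,\Theta(w)$ for all $w$.

**Proof.** Under rule 0, write $\tau_i=\rho_i(X_i')$. By Property 2,
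$$
\mathbb P\big(\hat R_i\ge\rho_i(x)/2\big)\ge\mathbb P(x/2\le X_i'\le X_i)=\tfrac12e^{-x}.
$$
Lemma 1 with $Z=R$ and $\beta=p=1/2$, together with (1), gives $\Theta(w)\ge w\cdot U/4$ for all $w\ge0$. The minimax theorem yields the first claim. For the second, take $Z=\rho(\mathbf 1)$, $\beta=1/2$ and $p=1/(2e)$. ∎

## V. Fair Scheduling in Arbitrary Topologies

### A. Main results

**Theorem 1.** There is an absolute constant $C$ such that the following holds in every system with independent fading that satisfies Properties 1 and 2. For each $\epsilon\in(0,1/2]$ and $U\in\mathcal U$, there is $U'\in\mathcal U_{\rm th}$ with
$$
\#\{i:U'_i<(1-\epsilon)U_i\}\le(1/\epsilon)^{C/\epsilon},
$$
and with $U_i'\ge\epsilon U_i/25$ for every user.

The next two theorems concern Rayleigh fading and the delivery time $T(m,k)$.

**Theorem 2.** For every $m\in(0,1)$ there is $c_m>0$ such that the following holds for each fixed $b\ge1$. For all sufficiently large $K$, there are a topology and a positive vector $U\in\mathcal U$ with
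$$
\frac1K\sum_{i=1}^K\frac{U_i'}{U_i}\le1-c_m\frac{\log\log K}{\log K}\qquad\text{for all }U'\in\mathcal U_b.\tag{2}
$$
Consequently, for all sufficiently small $\epsilon$, there are $K$, a topology and $U\in\mathcal U$ such that every $U'\in\mathcal U_b$ satisfies
$$
\#\{i:U_i'<(1-\epsilon)U_i\}\ge(1/\epsilon)^{c_m/(4\epsilon)}.
$$

**Theorem 3.** Fix $m\in(0,1)$ and $b\ge1$.

(i) For all sufficiently large $K$,
$$
c_m\frac{\log\log K}{\log K}\le\Delta_1^b(K,m)\le\Delta_1^{\rm th}(K,m)\le C'\frac{\log\log K}{\log K}.
$$
The constant $C'$ is absolute, and the last inequality holds for all $K\ge3$ and all $m$.

(ii) For every $\alpha\ne1$ and every $K\ge1$,
$$
1\le\Delta_\alpha^{\rm th}(K,m)\le\log4,\qquad \Delta^b_\alpha(K,m)\ge\log(1/\chi_{2^b})>0,
$$
where $\chi_0=0$ and $\chi_{k+1}=e^{\chi_k-1}$.

The rest of this section proves Theorem 1. One bit can imitate a full-CSI server that is confined to one comb, even when that server has slightly better channels. What remains is the server's freedom to choose the comb after seeing the channel. We show that this freedom is worth little once boundedly many users are removed. Theorem 3 is proved in the Appendix.

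### B. Proof element 1: reduction to the combs

Let $\pi_{ij}(x)$ be the largest level of user $i$ in comb $j$ that does not exceed $\rho_i(x)$, or $0$ if there is none. Define
$$
F_j(x)=f\big(\pi_{1j}(x_1),\dots,\pi_{Kj}(x_K)\big).
$$
For $t\ge0$, define improved channels by $X_i^{(t)}=e^t(X_i+1)-1$.

**Proposition 2.** For all $x\in[0,\infty)^K$,
$$
f(\rho(x))\le e^\delta\Big(\max_{j\in[M]}F_j(x)+4e\delta\,\Theta(w)\Big).\tag{3}
$$
For all $j\in[M]$,
$$
\mathbb EF_j(X^{(\delta)})\le\frac{e^{3\delta}}{1-\delta}\,\Theta(w).\tag{4}
$$

**Proof.** For (3), we may assume $f(\rho(x))>0$. Let $J$ attain $f(\rho(x))$. Round $\min_{i\in J}\rho_i(x_i)$ down to a grid point $r$, which lies in some comb $\mathcal G_j$. This loses a factor of at most $e^\delta$.

Split $J$ into $J_1=\{i\in J:\delta\rho_i(1)\le r\}$ and $J_2=J\setminus J_1$. By Property 1,
$$
\frac{r\,w(J_1)}{T(J)}\le F_j(x),\qquad\frac{r\,w(J_2)}{T(J)}\le\delta f(\rho(\mathbf 1)).
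$$
Proposition 1 now gives (3).

For (4), put $Z_i=\pi_{ij}(X_i^{(\delta)})$. For each level $r_\ell$,
$$
\mathbb P(Z_i\ge r_\ell)\le\exp\big(1-e^{-\delta}(x_\ell+1)\big)\le e^\delta\exp(-e^{-\delta}x_\ell).
$$
Under rule $j$, Property 2 gives
$$
\mathbb P(\hat R_i\ge e^{-2\delta}r_\ell)\ge(1-\delta)\delta^\ell\exp(-e^{-2\delta}x_\ell).
$$
For $\ell\ge1$ we have $r_\ell\ge\delta^{1-3\ell}\rho_i(1)$, so $x_\ell\ge\delta^{1-3\ell}$ by Property 2. Hence
$$
(e^{-\delta}-e^{-2\delta})x_\ell\ge\tfrac12\delta^{2-3\ell}\ge\tfrac12\delta^{-\ell}\ge\ell\log(1/\delta).
$$
The inequality between the outer terms is trivial for $\ell=0$.

Thus the hypothesis of Lemma 1 holds at every level, with $\beta=e^{-2\delta}$ and $p=(1-\delta)e^{-\delta}$. Every nonzero value of $Z_i$ is a level, so the hypothesis holds for all $r>0$. This proves (4). ∎

### C. Proof element 2: a dichotomy for increasing events

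We use the following result [14, Proposition 4], in which $H$ is the binary entropy in bits.

> There is an absolute constant $\kappa>0$ with the following property. Consider an event of probability $\mu$ determined by $K$ independent uniform variables. Let $P_i$ be its conditional probability given all variables but the $i$-th, and let $I_i=\mathbb EH(P_i)$. If $I_i\le\sigma$ for all $i$, then $\sum_iI_i\ge\kappa\mu(1-\mu)\log(1/\sigma)$.

By the quantile transform, it also applies to the variables $X_i^{(t)}$.

**Proposition 3.** There is an absolute constant $C_0$ such that the following holds. Let $A\subseteq[0,\infty)^K$ be a finite union of orthants $\{x:x\ge\xi\}$, and let $\eta\in(0,1/2]$. Then at least one of these statements is true:

(a) $\mathbb P(X^{(\delta)}\in A)\ge1-\eta$;

(b) $\mathbb P(X_{-S}\in A)\le\eta$ for some $S$ with $|S|\le\eta^{-C_0/\delta}$.

**Proof.** Let $\mu_S(t)=\mathbb P(X^{(t)}_{-S}\in A)$ for $t\in[0,\delta]$.

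*A derivative formula.* Put
$$
p_t(\xi)=\mathbb P(X_i^{(t)}\ge\xi)=\min\{1,\exp(1-e^{-t}(\xi+1))\}.
$$
Except at one value of $t$ at most, $\partial_tp_t=\psi(p_t)$, where $\psi(p)=p\log(e/p)$ on $(0,1)$ and $\psi(0)=\psi(1)=0$. Each $\mu_S$ is a polynomial in finitely many of the $p_t(\xi)$, so it is Lipschitz and piecewise smooth.

Fix $S$ and $i\notin S$. Given the other coordinates, the event $\{X^{(t)}_{-S}\in A\}$ has the form $\{X_i^{(t)}\ge\xi_i\}$ with $\xi_i\in[0,\infty]$. Its conditional probability is $P_i=p_t(\xi_i)$. The product rule gives, for all but finitely many $t$,
$$
\mu_S'(t)=\sum_{i\notin S}\mathbb E\psi(P_i).\tag{5}
$$
Setting coordinate $i$ to zero preserves the event exactly when $\xi_i=0$. Therefore
$$
\mu_S(t)-\mu_{S\cup\{i\}}(t)=\mathbb E[P_i1\{\xi_i>0\}]\ge\mathbb E[P_i1\{P_i<1\}].\tag{6}
$$
We also use the elementary bounds
$$
H(p)\le2\psi(p)\le4\sqrt p\;1\{p<1\}.\tag{7}
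$$

*A potential.* Define
$$
\phi(\mu)=\log\frac{\mu+\eta}{1-\mu+\eta},\qquad B=\log(1+1/\eta),\qquad\sigma=e^{-9B/(\kappa\delta)}.
$$
On $[0,1]$ we have $|\phi|\le B$ and $\phi'\ge2$. On $[\eta,1-\eta]$ we have $\phi'(\mu)\ge1/(2\mu(1-\mu))$. Let
$$
G(t)=\min_{S\subseteq[K]}\Big\{\phi(\mu_S(t))+\frac{\sigma^2}{8}|S|\Big\}.
$$
The function $G$ is Lipschitz and takes values in $[-B,B]$. Every minimizer satisfies
$$
|S|\le16B/\sigma^2\le\eta^{-C_0/\delta}
$$
for a suitable absolute constant $C_0$.

Suppose that (a) and (b) both fail, and let $S$ be a minimizer at $t$. By monotonicity,
$$
\eta<\mu_S(0)\le\mu_S(t)\le\mu_\emptyset(\delta)<1-\eta.
$$
Minimality and $\phi'\ge2$ give $\mu_S(t)-\mu_{S\cup\{i\}}(t)\le\sigma^2/16$ for $i\notin S$. By (6), (7) and Jensen's inequality, $I_i\le\sigma$ for these $i$. For $i\in S$ we have $I_i=0$.

Now take $t\in(0,\delta)$ at which $G$ is differentiable and (5) holds for every $S$. Almost every $t$ qualifies. By (5), (7) and the influence inequality,
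$$
\mu_S'(t)\ge\frac\kappa2\,\mu_S(t)\big(1-\mu_S(t)\big)\log(1/\sigma).
$$
The function $\phi(\mu_S(\cdot))+\sigma^2|S|/8-G$ is nonnegative and vanishes at $t$, so its derivative there is zero. Hence
$$
G'(t)=\phi'(\mu_S(t))\,\mu_S'(t)\ge\frac\kappa4\log(1/\sigma)=\frac{9B}{4\delta}.
$$
Integrating gives $G(\delta)-G(0)>2B$, a contradiction. ∎

### D. Proof element 3: the weighted sum rate

**Proposition 4.** Let $N_\delta=\delta^{-2-3C_0/\delta}$. For every $w\ge0$, there is a set $S$ with $|S|\le N_\delta$ and
$$
\Theta(w)\ge(1-18\delta)\,\mathbb Ef(R_{-S}).
$$

**Proof.** We may assume $w\ne0$, so that $\Theta(w)>0$. Put
$$
v=\frac{e^{3\delta}}{(1-\delta)^2}\,\Theta(w),\qquad\eta=\frac\delta M\ge\delta^3.
$$
Each set $A_j=\{x:F_j(x)\ge v\}$ is a finite union of orthants, one for each group of positive weight. By (4) and Markov's inequality,
$$
\mathbb P(X^{(\delta)}\in A_j)\le1-\delta<1-\eta.
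$$
Proposition 3 therefore gives a set $S_j$ with $\mathbb P(X_{-S_j}\in A_j)\le\eta$. The union $S=\bigcup_jS_j$ has at most $N_\delta$ elements.

Let $V(x)=f(\rho(x_{-S}))$ and $v'=e^{12\delta}v$. Then $v'\ge e^\delta(v+4e\delta\,\Theta(w))$. By (3), monotonicity and a union bound,
$$
\mathbb P(V(X)\ge v')\le M\eta=\delta.
$$

We pass to the expectation using a tail property familiar from reliability theory [19]. For an integer $k\ge1$, Property 2 gives $V(x/k)\ge V(x)/k$. Moreover, $X/k$ has the law of the coordinatewise minimum of $k$ independent copies of $X$. Since $V$ is nondecreasing,
$$
\mathbb P(V(X)\ge kv')\le\mathbb P(V(X/k)\ge v')\le\mathbb P(V(X)\ge v')^k\le\delta^k.
$$
It follows that
$$
\mathbb EV(X)\le\frac{v'}{1-\delta}=\frac{e^{15\delta}}{(1-\delta)^3}\,\Theta(w).
$$
Finally, $e^{-15\delta}(1-\delta)^3\ge1-18\delta$. ∎

### E. Putting the elements together

Take $\delta=\epsilon/25$ and $U\in\mathcal U$. Users with $U_i=0$ need no guarantee, so we give them weight zero and omit them from the sums below.

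For $y_i\in[0,1]$, apply Proposition 4 and (1) with $w_i=y_i/U_i$. This gives
$$
\min_{U'\in\mathcal V}\ \sum_iy_i\Big(1-18\delta-\frac{U_i'}{U_i}\Big)\le N_\delta .
$$
The sum is affine in each of $y$ and $U'$, and both range over compact convex sets. By the minimax theorem, a single $U'\in\mathcal V$ satisfies
$$
\sum_i\Big(1-18\delta-\frac{U_i'}{U_i}\Big)^+\le N_\delta .
$$
Hence at most $N_\delta/\delta$ users have $U_i'<(1-19\delta)U_i$.

Use this policy in a fraction $1-4\delta$ of the slots, and the policy of Proposition 1 in the others. Every user then receives at least $\delta U_i$. All but $N_\delta/\delta\le(1/\epsilon)^{C/\epsilon}$ users receive at least
$$
(1-4\delta)(1-19\delta)U_i\ge(1-\epsilon)U_i.
$$
This proves Theorem 1. ∎

## VI. The Lower Bound

### A. The topology

We use many clusters of $n\asymp\log K$ users, at SNR scales so far apart that one transmission is useful to only one cluster. The server looks for a cluster with unusually good channels. With full CSI, each cluster offers about $\sqrt n$ chances, one for each plausible group size. Bounded feedback retains only a bounded number of them.

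For $\theta\in(0,1)$ and $z\ge0$, let
$$
\Phi(z)=\mathbb Ee^{\theta z1\{X_1\ge z\}}=1-e^{-z}+e^{-(1-\theta)z},\qquad q(z)=\frac{e^{-(1-\theta)z}}{\Phi(z)}.
$$
The function $\Phi$ increases up to $z_*=\theta^{-1}\log\frac1{1-\theta}$ and decreases afterwards. Put
$$
\Phi_*=\Phi(z_*),\qquad q_*=q(z_*),\qquad a=z_*q_*,\qquad D=\theta a-\log\Phi_* .
$$
The number $D$ is the relative entropy between Bernoulli laws of means $q_*$ and $e^{-z_*}$, so $D>0$. As $\theta\to0$, we have $D\to0$ and $a\to1/e$. Fix $\theta=\theta(m)$ so that
$$
D<ma.\tag{8}
$$
In this section, the constants $c,C$ and the implied constants may depend on $m$ and $b$, and may change from line to line.

Let $n$ be the largest integer with $ne^{nD}\le K$, and let $L=\lceil K/n\rceil$. Then
$$
n\sim D^{-1}\log K,\qquad e^{nD}\le L\le Ce^{nD}.
$$
Take $L$ clusters of $n$ users, and give the users of cluster $\ell$ the average SNR $K^{-4\ell}$. The topology of Theorem 2 consists of the first $K$ of these $nL$ users.

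It suffices to analyze all $nL$ users. Indeed, a $b$-bit policy for the first $K$ users is also one for the larger system. In the other direction, a full-CSI policy for the larger system can simulate the missing users and drop them from the selected group, which lowers no remaining rate.

### B. Proof element 1: what full CSI achieves

**Proposition 5.** There is a full-CSI policy under which every user has
$$
\frac{T_\infty U_i}{\gamma_i}\ge\frac{an-O(\log\log n)}{nL}.
$$

**Proof.** Put $v=an-\frac2\theta\log\log n$ and consider one cluster. For each integer $s$ with $|s-q_*n|\le\sqrt n$, let $z_s=v/s$. Let $B_s$ be the event that exactly $s$ users of the cluster have $X_i\ge z_s$. Then
$$
\mathbb P(B_s)=\Phi(z_s)^ne^{-\theta v}\;\mathbb P\big(\mathrm{Bin}(n,q(z_s))=s\big).
$$
Uniformly in $s$, we have $z_s=z_*+O(n^{-1/2})$. Since $\Phi'(z_*)=0$, this gives $\Phi(z_s)^n\ge c\Phi_*^n$. It also gives $|s-nq(z_s)|=O(\sqrt n)$, so Stirling's formula bounds the binomial probability below by $c/\sqrt n$. The count $N=\sum_s1_{B_s}$ therefore satisfies
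$$
\mathbb EN\ge c\,\Phi_*^ne^{-\theta v}=c\,e^{-nD}(\log n)^2 .
$$

Next let $s$ and $s+k$ lie in the same range, with $k\ge1$. Given $B_s$, the event $B_{s+k}$ requires exactly $k$ of the other $n-s$ users to fall in $[z_{s+k},z_s)$. The number that do so is binomial, with mean
$$
(n-s)\frac{e^{-z_{s+k}}-e^{-z_s}}{1-e^{-z_s}}
=(1+o(1))\,k\,\frac{(1-q_*)z_*e^{-z_*}}{q_*(1-e^{-z_*})}
=(1+o(1))\,k(1-\theta)z_* ,
$$
uniformly in $s$ and $k$. Since $(1-\theta)z_*<1$, this mean is at most $\nu k$ for a constant $\nu<1$ and all large $n$. Chernoff's bound gives
$$
\mathbb P(B_{s+k}\mid B_s)\le(\nu e^{1-\nu})^k.
$$
Summing over $k$ yields $\mathbb EN^2\le C\,\mathbb EN$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(N>0)\ge c\,e^{-nD}(\log n)^2.
$$
The clusters are independent. So some cluster has $N>0$ with probability at least $1-e^{-c(\log n)^2}\ge1-1/n$.

The policy chooses such a cluster uniformly at random and takes the smallest $s$ for which $B_s$ occurs. It serves those $s$ users at rate $\log(1+\gamma_iz_s)=(1-O(K^{-4}))\gamma_iz_s$. The sum of $z_s$ over the served users equals $v$, and by symmetry all $nL$ users have the same expected share of this sum. Since $T(m,s)\le T_\infty$, the claim follows. ∎

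### C. Proof element 2: one cluster under bounded feedback

Fix deterministic $b$-bit quantizers for the $n$ users of one cluster, and define
$$
p_i(z)=\mathbb P(X_i\ge z\mid Y_i),\qquad\Sigma(z)=z\sum_{i=1}^np_i(z),\qquad W=\sup_{z\ge0}\Sigma(z).
$$

**Proposition 6.** Uniformly over the quantizers and over $y\ge2$,
$$
\mathbb P(W>y)\le Cn^{-1/2}\Phi_*^ne^{-\theta y}.
$$

**Proof.** Suppose $\Sigma(z_0)>y$. Then $z_0>1/n$. Since each $p_i$ is nonincreasing, $\Sigma(z)>y-1$ on $[z_0-1/n,z_0]$. Therefore
$$
\mathbb P(W>y)\le n\int_0^\infty\mathbb P\big(\Sigma(z)\ge y-1\big)\,dz.\tag{9}
$$

Let $d_i(z)=\mathbb E[p_i(z)(1-p_i(z))]$ and $\Phi_i(z)=\mathbb Ee^{\theta zp_i(z)}$. For $\lambda\ge0$ and $p\in[0,1]$, strong convexity gives
$$
e^{\lambda p}\le1-p+pe^\lambda-\tfrac12\lambda^2p(1-p).
$$
As $\mathbb Ep_i(z)=e^{-z}$, we obtain
$$
\Phi_i(z)\le\Phi(z)-\tfrac12(\theta z)^2d_i(z).\tag{10}
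$$

*Rates far from $z_*$.* Let $\mathcal I=[z_*/2,2z_*]$. Outside $\mathcal I$ we have $1\le\Phi\le\Phi_0$ for a constant $\Phi_0<\Phi_*$. Markov's inequality applied to $e^{\theta\Sigma(z)}-1$ gives
$$
\mathbb P\big(\Sigma(z)\ge y-1\big)\le Ce^{-\theta y}\big(\Phi(z)^n-1\big)\le Ce^{-\theta y}\,n\Phi_0^{n-1}\big(\Phi(z)-1\big).
$$
The function $\Phi-1$ is integrable. This range thus contributes $O(n^2\Phi_0^ne^{-\theta y})$ to (9), which is within the claimed bound.

*Rates near $z_*$.* For $z\in\mathcal I$, put $d(z)=\sum_id_i(z)$. By (10), there is a constant $c_1>0$ with
$$
\prod_i\Phi_i(z)\le\Phi_*^ne^{-2c_1d(z)}.
$$
Following Bahadur and Ranga Rao [20], let $\tilde{\mathbb P}$ have density proportional to $e^{\theta\Sigma(z)}$. The $p_i(z)$ remain independent under $\tilde{\mathbb P}$. Summing over unit intervals gives
$$
\mathbb P\big(\Sigma(z)\ge y-1\big)\le C\,\Phi_*^ne^{-\theta y}e^{-2c_1d(z)}\sup_x\tilde{\mathbb P}\big(x\le\Sigma(z)<x+1\big).
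$$
The density of each tilted coordinate is at least $e^{-\theta z}$, so
$$
\widetilde{\mathrm{Var}}\,p_i(z)\ge e^{-\theta z}\,\mathrm{Var}\,p_i(z)=e^{-\theta z}\big(e^{-z}(1-e^{-z})-d_i(z)\big).
$$

There are two cases.

- If $d(z)\le\frac n2e^{-z}(1-e^{-z})$, then $\Sigma(z)$ has tilted variance at least $cn$. Its summands are bounded, so the Berry–Esseen theorem bounds the supremum by $C/\sqrt n$.
- Otherwise $d(z)\ge cn$, and so $e^{-c_1d(z)}\le C/\sqrt n$.

In both cases,
$$
\mathbb P\big(\Sigma(z)\ge y-1\big)\le Cn^{-1/2}\Phi_*^ne^{-\theta y}e^{-c_1d(z)}.\tag{11}
$$

*The feedback constraint.* We have
$$
d_i(z)\ge\tfrac12\,\mathbb E\min\{p_i(z),1-p_i(z)\}\ge\tfrac12\,\big|e^{-z}-\mathbb P(p_i(z)\ge\tfrac12)\big|.
$$
The last probability is that of a set of values of $Y_i$. As $z$ varies, it therefore stays in a set $\Pi_i$ of at most $2^{2^b}$ numbers. By Jensen's inequality,
$$
\int_{\mathcal I}e^{-c_1d(z)}dz\le\frac1n\sum_i\int_{\mathcal I}e^{-c_1nd_i(z)}dz\le\frac1n\sum_i\sum_{\pi\in\Pi_i}\int_{\mathcal I}e^{-c_1n|e^{-z}-\pi|/2}dz\le\frac Cn .
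$$
Substituting this and (11) into (9) completes the proof. ∎

### D. Putting the elements together

Put $u=an-\frac1{2\theta}\log n$. We show that every $U'\in\mathcal U_b$ satisfies
$$
T_\infty\sum_i\frac{U_i'}{\gamma_i}\le u+O(1).\tag{12}
$$

By linearity, we may fix $\omega$. For the chosen action $(J,r)$, let $z_i=(e^r-1)/\gamma_i$. Since $r\le\gamma_iz_i$, the left side of (12) is at most
$$
\mathbb E\left[\frac1{1-(1-m)^{|J|}}\sum_{i\in J}z_i1\{X_i\ge z_i\}\right].
$$
The prefactor is at most $1/m$. Users with $z_i<K^{-2}$ contribute $o(1)$ in total. Users with $z_i\ge K^2$ contribute at most
$$
\frac1m\sum_i\mathbb E[X_i1\{X_i\ge K^2\}]=o(1).
$$
The remaining users all belong to one cluster, which is determined by the feedback. Let $Z$ be their contribution.

*Small groups.* If $|J|<\sqrt n$, then $Z\le W_0/m$. Here $W_0$ is the maximum of $|I|\min_{i\in I}X_i$ over the nonempty sets $I$ of fewer than $\sqrt n$ users within one cluster. There are at most $Ln^{\sqrt n}$ such variables, and each is exponential with mean one. By (8),
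$$
\mathbb E(W_0/m-u)^+\le m^{-1}Ln^{\sqrt n}e^{-mu}=e^{n(D-ma)+o(n)}=o(1).
$$

*Large groups.* If $|J|\ge\sqrt n$, the prefactor is $1+o(1/n)$. Thus $\mathbb E[Z\mid Y]\le(1+o(1/n))\max_{\ell\in[L]}W_\ell$, where $W_\ell$ is the variable of Proposition 6 for cluster $\ell$. That proposition gives
$$
\sum_{\ell=1}^L\mathbb E(W_\ell-u)^+\le CLn^{-1/2}\Phi_*^ne^{-\theta u}=CLe^{-nD}=O(1).
$$

The feedback determines which case occurs, so
$$
\mathbb EZ\le(1+o(1/n))\Big(u+\sum_{\ell=1}^L\mathbb E(W_\ell-u)^+\Big)+\mathbb E(W_0/m-u)^+=u+O(1).
$$
This proves (12).

Let $U$ be the vector of Proposition 5. Since $nL\le K+n$,
$$
\frac1K\sum_{i=1}^K\frac{U_i'}{U_i}\le\frac{nL}K\cdot\frac{an-\frac1{2\theta}\log n+O(1)}{an-O(\log\log n)}
=1-\Big(\frac D{2\theta a}+o(1)\Big)\frac{\log\log K}{\log K}.
$$
Hence (2) holds with $c_m=D/(4\theta a)$, which does not depend on $b$.

Finally, take $K=\lceil(1/\epsilon)^{c_m/(3\epsilon)}\rceil$. For small $\epsilon$, the right side of (2) is at most $1-2\epsilon$. If a fraction $\varphi$ of the users have $U_i'<(1-\epsilon)U_i$, then the left side is at least $1-\varphi-\epsilon$. Thus $\varphi\ge\epsilon$, and $\epsilon K\ge(1/\epsilon)^{c_m/(4\epsilon)}$ for small $\epsilon$. This proves Theorem 2. ∎

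## VII. Further Examples

**Thresholds must depend on the user.** Take $\gamma_i=K^{-4i}$. Any time-sharing of thresholds common to all users has
$$
(1-m)\sum_i\frac{U_i'}{\gamma_i}\le\sup_{h\ge0}\sum_i\frac h{\gamma_i}e^{-h/\gamma_i}=O(1).
$$
Serving the user with the largest $X_i$ gives $(1-m)U_i/\gamma_i\sim(\log K)/K$ for every $i$. By Jensen's inequality, common thresholds lose at least $\log\log K-O(1)$ in proportional fair utility. By Theorem 3, user-dependent thresholds lose $o(1)$.

**Convergence can be slow for identical users too.** Fix $K$, take $\gamma_i=\gamma$ for all $i$, and let $m,\gamma\to0$, so that $T(m,k)\to k$. Serving the best user gives
$$
\sum_i\frac{U_i}\gamma\to\sum_{k=1}^K\frac1k>\log K+0.57 .
$$

For any deterministic one-bit quantizers, the same sum is at most $(1+o(1))\,\mathbb E\max_i\zeta_i$, where $\zeta_i=\sup_zz\,\mathbb P(X_i\ge z\mid Y_i)$. On a symbol of probability $e^{-x}$,
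$$
\zeta_i\le\sup_zz\min\{1,e^{x-z}\}\le\max\{1,x\}.
$$
At most one of the two symbols has $x>1$, so $\mathbb E[e^{\zeta_i}1\{\zeta_i>1\}]\le1$. Jensen's inequality then gives $\mathbb E\max_i\zeta_i\le\log(K+e)$.

Hence, for large $K$ and sufficiently small $m$ and $\gamma$, every one-bit policy loses at least a fraction $1/(2\log K)$ of the sum rate.

## VIII. Conclusion

For user selection under independent Rayleigh fading, one feedback bit per user is nearly as good as full CSI for all but boundedly many users, whatever the topology and the cache size. For a fixed cache size, the worst-case number of users who lose a fraction $\epsilon$ is $(1/\epsilon)^{\Theta(1/\epsilon)}$, and the worst-case proportional fair loss is $\Theta(\log\log K/\log K)$. No fixed number of additional bits improves either order.

We have not determined the leading constants. For $\alpha\ne1$, the worst-case loss factor of threshold policies lies between $e$ and $4$, and its exact value remains open.

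## References

[1] R. Combes, A. Ghorbel, M. Kobayashi, and S. Yang, "Utility optimal scheduling for coded caching in general topologies," arXiv:1801.02594, 2018.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[4] K.-H. Ngo, S. Yang, and M. Kobayashi, "Scalable content delivery with coded caching in multi-antenna fading channels," arXiv:1703.06538, 2017.

[5] A. Ghorbel, K.-H. Ngo, R. Combes, M. Kobayashi, and S. Yang, "Opportunistic content delivery in fading broadcast channels," arXiv:1702.02179, 2017.

[6] A. Destounis, A. Ghorbel, G. S. Paschos, and M. Kobayashi, "Adaptive coded caching for fair delivery over fading channels," arXiv:1802.02895, 2018.

[7] S. Saeedi Bidokhti, M. Wigger, A. Yener, and A. El Gamal, "State-adaptive coded caching for symmetric broadcast channels," arXiv:1802.00319, 2018.

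[8] H. Zhao, A. Bazco-Nogueras, and P. Elia, "Wireless coded caching can overcome the worst-user bottleneck by exploiting finite file sizes," *IEEE Trans. Wireless Commun.*, 2022.

[9] S. Sanayei and A. Nosratinia, "Opportunistic downlink transmission with limited feedback," *IEEE Trans. Inf. Theory*, 2007.

[10] B. Niu, O. Simeone, O. Somekh, and A. M. Haimovich, "Ergodic and outage performance of fading broadcast channels with 1-bit feedback," arXiv:1001.1478, 2010.

[11] M. Hafez, A. El Shafie, M. Shaqfeh, T. Khattab, H. Alnuweiri, and H. Arslan, "Thresholds optimization for one-bit feedback multi-user scheduling," arXiv:1708.09551, 2017.

[12] L. Blumrosen, N. Nisan, and I. Segal, "Auctions with severely bounded communication," *J. Artif. Intell. Res.*, vol. 28, 2007.

[13] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *Proc. FOCS*, 1988.

[14] N. Keller, "On the influences of variables on Boolean functions in product spaces," *Combin. Probab. Comput.*, 2011. Numbering as in arXiv:0905.4216.

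[15] E. Friedgut and G. Kalai, "Every monotone graph property has a sharp threshold," *Proc. Amer. Math. Soc.*, 1996.

[16] I. Dinur and E. Friedgut, "Intersecting families are essentially contained in juntas," *Combin. Probab. Comput.*, 2009.

[17] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, 2000.

[18] P. Dhangwatnotai, T. Roughgarden, and Q. Yan, "Revenue maximization with a single sample," *Games Econ. Behav.*, 2015.

[19] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, "A stochastic characterization of wear-out for components and systems," *Ann. Math. Statist.*, 1966.

[20] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, 1960.

## Appendix

### A. Proof of Theorem 3(i)

For the lower bound, take the topology and the vector $U$ of Theorem 2. By Jensen's inequality, every $U'\in\mathcal U_b$ satisfies
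$$
\frac1K\sum_i\log\frac{U_i'}{U_i}\le\log\Big(\frac1K\sum_i\frac{U_i'}{U_i}\Big)\le-c_m\frac{\log\log K}{\log K}.
$$
The middle inequality holds because $\mathcal U_{\rm th}\subseteq\mathcal U_b$.

For the upper bound, let $C\ge1$ be the constant of Theorem 1. Apply that theorem to the proportional fair optimum of $\mathcal U$, with $\epsilon=2C\log\log K/\log K$. Once $K$ exceeds an absolute constant, we have $\epsilon\le1/2$ and $\log(1/\epsilon)\le\log\log K$. There are then at most $\sqrt K$ exceptional users, and the utility gap is at most
$$
-\log(1-\epsilon)+K^{-1/2}\log(25/\epsilon)=O(\epsilon).
$$
For the remaining values $K\ge3$, Proposition 1 bounds the gap by $\log4$. ∎

### B. Proof of Theorem 3(ii)

The bound $\log4$ follows from Proposition 1, because $\langle\cdot\rangle_\alpha$ is nondecreasing and homogeneous.

For the lower bounds, we first bound the rate of user 1. Any threshold policy has
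$$
(1-m)U_1/\gamma_1\le\sup_zze^{-z}=1/e.
$$

For a $b$-bit policy, condition on $\omega$ and on the other users' channels. The rate then takes at most $2^b$ values. We claim that any $k$ numbers $z_1,\dots,z_k\ge0$ satisfy
$$
\mathbb E\max_jz_j1\{X_1\ge z_j\}\le\chi_k.
$$
Indeed, let $z$ be the smallest of them. By memorylessness and induction, the expectation is at most $e^{-z}(z+\chi_{k-1})\le e^{\chi_{k-1}-1}$. Thus $(1-m)U_1/\gamma_1\le\chi_{2^b}$. Induction also gives $\chi_k<1$.

With full CSI, serving user 1 alone gives $(1-m)U_1/\gamma_1\to1$ as $\gamma_1\to0$. It remains to choose topologies in which user 1 determines the utility. Keep $K$ fixed and let $\gamma_1\to0$.

- **Case $\alpha<1$.** Give the other users the average SNR $\gamma_1^2$. Their rates are $O(\gamma_1^2)$. Hence $\langle U\rangle_\alpha=K^{1/(\alpha-1)}U_1+o(\gamma_1)$, uniformly over policies.
- **Case $\alpha>1$.** Give the other users the average SNR $1$. Every policy has $\langle U\rangle_\alpha\le K^{1/(\alpha-1)}U_1$. A full-CSI policy can serve the other users in turn during a fraction $\sqrt{\gamma_1}$ of the slots, and user 1 otherwise. It achieves $\langle U\rangle_\alpha\sim K^{1/(\alpha-1)}\gamma_1/(1-m)$.

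In both cases, the limiting ratio is at least $e$ against threshold policies, and at least $1/\chi_{2^b}$ against $b$-bit policies. ∎
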